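\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\pf}{\noindent{\bf Proof.\ }}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The inverse eigenvalue problem for\\ sign-regular matrices with one break}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Order the eigenvalues $\lambda_0,\ldots,\lambda_N$ of a strictly sign-regular matrix by decreasing modulus, and call $m$ a break if $\lambda_{m-1}\lambda_{m+1}<0$. Without a break, as in Holtz's theorem on anti-bidiagonal matrices, any distinct positive moduli occur. The spectra with exactly one break $m$ are determined here, for all $N$ and $m$. Each is realized by a symmetric matrix, their logarithmic moduli form a convex set, and they obey the best possible bound
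$$\left|\frac{\lambda_0}{\lambda_N}\right|>\prod_{i=1}^m\cot^2\frac{(2i-1)\pi}{4N}.$$
\end{abstract}

\section{Introduction}

This paper asks how far Holtz's solution~\cite{Ho} of the inverse eigenvalue problem for anti-bidiagonal matrices extends to other sign-regular matrices. By a theorem of Gantmacher and Krein~\cite[Ch.~V]{GK}, a strictly sign-regular matrix of order $N+1$ has real eigenvalues with
\begin{equation}
|\lambda_0|>|\lambda_1|>\cdots>|\lambda_N|>0, \label{order}
\end{equation}
whose signs are dictated by the signs of the minors. For positive spectra, Jacobi matrices provide a converse. Holtz provided one for alternating spectra: each is realized by a symmetric anti-bidiagonal matrix, which is sign-regular and has a strictly sign-regular power. In both cases (\ref{order}) is the only restriction on the moduli.

Call an index $m$, $0<m<N$, a {\em break\/} if $\lambda_{m-1}\lambda_{m+1}<0$. The constant and the alternating sign patterns are exactly those with no break. We solve the inverse eigenvalue problem for all $4(N-1)$ patterns with one break, where the signs are constant on one side of $m$ and alternate on the other (Theorem~\ref{main}). The moduli are then far from arbitrary. The infimum of $|\lambda_0/\lambda_N|$ is asymptotic to $16N^2/\pi^2$ for a break next to either end, and is $(3.2099\ldots+o(1))^N$ for a break in the middle (Corollary~\ref{bound}). Its exact value is the constant in Kneser's inequality for the norms of factors of a polynomial (see~\cite{Bor}). For two or more breaks we obtain only necessary conditions (Corollary~\ref{segments}).

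Tyaglov~\cite{Ty} extended the direct part of Holtz's theorem to other matrices with alternating spectrum. Strictly sign-regular matrices of every signature exist~\cite{GK} and were constructed explicitly by Choudhury and Yadav~\cite{CY}, without prescribing the eigenvalues. Two classes with one break have been studied in their own right: matrices with all minors negative~\cite{FD}, and matrices whose only negative minor is the determinant~\cite{AG}. I know of no earlier solution of the inverse eigenvalue problem for these classes in general order.

The proof unfolds a matrix with one break into a periodic totally nonnegative matrix. The spectral curve of the latter is a Harnack curve, by a theorem of Kenyon, Okounkov and Sheffield~\cite{KOS}, and is compared with a rational Harnack curve. The idea that rational Harnack curves are extremal is due to Kenyon and Okounkov~\cite{KO}. The extremal matrices are polynomials in a Jacobi matrix, similar to those whose entries Micchelli and Willoughby~\cite{MW} showed to be nonnegative.

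Throughout, $0<m<N$ are fixed and $\ell:=N-m$.

\section{Definitions and notation}

Rows and columns are numbered from $0$. We write $A(\alpha,\beta)$ for a submatrix, $A(\alpha)$ for a principal one, and $i{:}j$ for $\{i,\ldots,j\}$. The $e_i$ are the unit row vectors, $J$ is the antidiagonal unit matrix, and $D:=\diag(1,-1,1,\ldots)$. A symmetric matrix that commutes with $J$ is {\em bisymmetric}. A {\em Jacobi matrix\/} is symmetric and tridiagonal, with positive entries next to the diagonal. The number of sign changes of a vector $v$, zeros being ignored, is $\var v$.

A matrix is {\em sign-regular\/} with {\em signature\/} $(\varepsilon_r)$ if all its nonzero minors of order $r$ have the sign $\varepsilon_r$, and {\em strictly\/} so if no minor vanishes. When all $\varepsilon_r=1$, it is called {\em totally nonnegative\/} (TN), respectively {\em totally positive}. The following facts are classical; see~\cite{An,GK,Ka,Pi}.
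\begin{itemize}
\item[(T1)] The eigenvalues of a strictly sign-regular matrix satisfy (\ref{order}). The sign of $\lambda_j$ is $\varepsilon_j\varepsilon_{j+1}$, with $\varepsilon_0:=1$, and its eigenvector has $j$ sign changes.
\item[(T2)] The product of a strictly sign-regular and a nonsingular sign-regular matrix is strictly sign-regular, and the signatures multiply. The minors of $DA^{-1}D$ are the complementary minors of $A^T$ divided by $\det A$.
\item[(T3)] A TN matrix $A$ satisfies $\var Av\le\var v$ for all $v$. A nonsingular matrix with this property is sign-regular.
\item[(T4)] A nonsingular TN matrix has positive principal minors and is a product of nonnegative bidiagonal matrices. Hence it can be joined to $I$ through nonsingular TN matrices. Gaussian elimination turns a totally positive matrix into an upper trapezoidal TN matrix.
\item[(T5)] A square matrix is TN if its leading principal minors are positive and, for each $r$, the minors of order $r$ in its first $r$ rows and those in its first $r$ columns are nonnegative~\cite{GP}.
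\item[(T6)] If $B$ is a Jacobi matrix, then $e^B$ is totally positive. Any distinct real numbers are the spectrum of a bisymmetric Jacobi matrix~\cite{Ha}.
\end{itemize}

For a convex function $u$ of two variables, $\partial u$ is its subdifferential and $\mu_u(E):=|\partial u(E)|$ its {\em Monge--Amp\`ere measure}, where $|\cdot|$ denotes area.
\begin{itemize}
\item[(M1)] If convex functions $u_i$ converge pointwise to $u$ on $\R^2$, then $\mu_{u_i}\to\mu_u$ weakly~\cite{Gu}. If also $z_i\to z$, then limits of subgradients of $u_i$ at $z_i$ belong to $\partial u(z)$~\cite[Theorem~24.5]{Ro}.
\item[(M2)] The absolutely continuous part of $\mu_u$ has density $\det\nabla^2u$, the Hessian being defined almost everywhere~\cite{TW}.
\item[(M3)] If $u$ and $v$ are convex and continuous on a triangle and $\mu_u\ge\mu_v$ inside it, then $u-v$ attains its maximum on the boundary~\cite[Theorem~1.4.6]{Gu}.
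\end{itemize}

Let $F(\lambda,w)$ be a nonzero Laurent polynomial. Its {\em amoeba\/} $\cA_F$ is the image of its zeros with $\lambda w\neq0$ under $\Log(\lambda,w):=(\log|\lambda|,\log|w|)$. Its {\em Ronkin function\/} $R_F(s,t)$ is the mean of $\log|F|$ over the torus $\Log^{-1}(s,t)$. This function is convex, and it is affine on each component of the complement of $\cA_F$~\cite{PR}. It depends continuously on the coefficients of $F$ when the degree is bounded~\cite{Boy}. Its Legendre transform
$$u_F(\nu):=\sup_z\,(\nu\cdot z-R_F(z))$$
is finite exactly on the Newton polygon of $F$ and is continuous there. Moreover, $z\in\partial u_F(\nu)$ if and only if $\nu\in\partial R_F(z)$. For Newton polygons of positive area we use two further results.
\begin{itemize}
\item[(H1)] The measure $\mu_{R_F}$ is supported on $\cA_F$, and $\mu_{R_F}(E)\ge\pi^{-2}|E\cap\cA_F|$ for all Borel sets $E$. Equality holds for all $E$ if $F=0$ is a Harnack curve. Equality for all $E$ implies that each torus $\Log^{-1}(s,t)$ contains at most two zeros of $F$ \cite[Theorem~1, Lemma~1, Corollary~2]{MR}.
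\item[(H2)] If $F$ is the Kasteleyn determinant of a doubly periodic planar bipartite graph with positive edge weights, then $F=0$ is a Harnack curve~\cite{KOS}; see also~\cite{KO}.
\end{itemize}

Finally, let {\em nodes\/} $x_0>x_1>\cdots>x_N$ be given, and let $P$ be the polynomial of degree $N$ with $P(x_j)=(-1)^j$. It has one zero $y_i$ in each interval $(x_i,x_{i-1})$, $i=1,\ldots,N$. Put
\begin{equation}
f(x):=\prod_{i=m+1}^N(x-y_i),\qquad g:=P/f. \label{deff}
\end{equation}
Let $B$ be a bisymmetric Jacobi matrix with eigenvalues $x_j$. Its $j$th eigenvector has $j$ sign changes, so $J$ multiplies it by $(-1)^j$. Therefore $P(B)=J$.

\section{Results}

\begin{thm}\label{main}
Let a real tuple $\Lambda=(\lambda_0,\ldots,\lambda_N)$ satisfy (\ref{order}) and have exactly one break, at $m$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Lambda$ is the spectrum of a strictly sign-regular matrix.
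\item[\rm(b)] $\Lambda$ is the spectrum of a bisymmetric strictly sign-regular matrix.
\item[\rm(c)] For some nodes $x_0>\cdots>x_N$, the polynomial (\ref{deff}) satisfies
$$\left|\frac{\lambda_{j-1}}{\lambda_j}\right|>\left|\frac{f(x_{j-1})}{f(x_j)}\right|,\qquad j=1,\ldots,N.$$
\end{itemize}
For fixed $N$ and $m$, the vectors $(\log|\lambda_0|,\ldots,\log|\lambda_N|)$ of such spectra form an open convex set.
\end{thm}

The maps $A\mapsto-A$ and $A\mapsto DA^{-1}D$ preserve strict sign-regularity and bisymmetry. The second reverses the list of ratios $|\lambda_{j-1}/\lambda_j|$ and replaces $m$ by $\ell$. Reflecting the nodes has the same effect on (c), because $|f(x_j)g(x_j)|=1$. It therefore suffices to treat the sign pattern
\begin{equation}
\lambda_j>0\quad(j\le m),\qquad(-1)^{j-m}\lambda_j>0\quad(j\ge m), \label{signs}
\end{equation}
which is also that of the numbers $f(x_j)$. Let $\cS$ be the set of strictly sign-regular matrices whose eigenvalues have these signs. We shall find that every spectrum of a matrix in $\cS$ is realized by a positive multiple of $e^Bf(B)$ for suitable nodes.

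The proof is preceded by six lemmas. The first is a test for total nonnegativity.

\begin{lemma}\label{test}
Let $W$ be nonsingular of order $a+b$. Suppose that $W_{jj}>0$ and $W_{ji}=0$ whenever $j<a$ and $i>j$, and that the last $b$ rows form a TN matrix. Suppose also that, for each $r>b$, the nonzero minors of order $r$ in the last $r$ rows have one sign. Then $W$ is TN.
\end{lemma}

\pf The trailing block of order $b$ is nonsingular and TN, so all trailing principal minors of $W$ are positive. Hence the minors of order $r$ in the last $r$ rows are nonnegative for every $r$. A nonzero minor of order $r$ in the last $r$ columns lies in the last $b$ rows if $r\le b$, and is principal if $r>b$. Apply (T5) to $JWJ$. \eop

Let $Z=Z(w)$ be the shift of order $n$ given by
$$Z(v_0,\ldots,v_{n-1})^T=(v_1,\ldots,v_{n-1},wv_0)^T.$$
Call a polynomial {\em cyclic\/} if it has the form
$$F(\lambda,w)=\det(\lambda I-XZ^kY),\qquad n\ge3,\quad k\ge1,$$
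with $X$ and $Y$ nonsingular and TN, and if $F(\lambda,0)\ne\lambda^n$. Such a polynomial contains the monomials $\lambda^n$, $w^k$ and some $\lambda^i$ with $i<n$, so its Newton polygon has positive area.

\begin{lemma}\label{band}
For any nodes, $f(B)$ is sign-regular. For $\tau>0$, the matrix $e^{\tau B}f(B)$ belongs to $\cS$ and has $\lambda_j=e^{\tau x_j}f(x_j)$. Moreover, the polynomial
$$G(\lambda,w):=\prod_{\zeta:\,P(\zeta)^2=w}(\lambda-f(\zeta))$$
is cyclic.
\end{lemma}

\pf Let $\psi_i$ be the polynomial of degree $i$ with $e_0\psi_i(B)=e_i$. Its leading coefficient is positive, and $\psi_N=P$. Thus $B_0:=B(0{:}N-1)$ has eigenvalues $y_1,\ldots,y_N$. Identify a polynomial of degree less than $N$ with the row of its coordinates in the basis $\psi_0,\ldots,\psi_{N-1}$. Right multiplication by $B_0$ is then multiplication by $x$ modulo $P$. The scalar product of two rows $h_1$, $h_2$ is $\cL(h_1h_2)$, where $\cL(h):=e_0h(B_0)e_0^T$ is a combination of the values $h(y_i)$ with positive coefficients.

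A Jacobi matrix $H$ of order $r$ with least eigenvalue $y$ can be written as $yI+K^TK$, where $K$ is upper bidiagonal of size $(r-1)\times r$ with two positive diagonals. The Jacobi matrix $H':=yI+KK^T$ has the other eigenvalues of $H$, and $KH=H'K$. Perform $\ell$ such steps, starting from $B_0$, and multiply the matrices $K$. The result is a TN matrix $U$ of size $m\times N$ with $Ug(B_0)=0$, whose $i$th row is supported exactly on $i{:}i+\ell$. This row is therefore $f\phi_i$, where $\phi_i$ has degree $i$ and a positive leading coefficient.

In the same way, $m$ steps starting from $-DB_0D$ give a TN matrix $\tilde U$ of size $\ell\times N$ with $\tilde UDf(B_0)=0$. The $j$th row of $\tilde UD$ is supported exactly on $j{:}j+m$. It equals $(-1)^{m+j}g\chi_j$, where $\chi_j$ has degree $j$ and a positive leading coefficient. The supports of these rows and the identity $fg=P$ show that
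\begin{equation}
\cL(f\phi_i\phi_{i'})=0\quad(i\ne i'),\qquad\cL(g\chi_j\chi_{j'})=0\quad(j\ne j'),\qquad\cL(f\phi_i\,g\chi_j)=0. \label{orth}
\end{equation}

Collect the polynomials into columns $\psi$, $\phi$, $\chi$ of lengths $N$, $m$, $\ell$. Define lower triangular matrices $W_0$ and $V_0$ with positive diagonals by
$$W_0\psi=\begin{pmatrix}\chi\\ f\phi\end{pmatrix},\qquad V_0^{-1}\psi=\begin{pmatrix}\phi\\ g\chi\end{pmatrix}.$$
The last $m$ rows of $W_0$ form $U$. For $r>m$, by (\ref{orth}), its last $r$ rows span the orthogonal complement of the first $N-r$ rows of $\tilde UD$. Their maximal minors are thus proportional to the complementary maximal minors of the first $N-r$ rows of $\tilde U$. By Lemma~\ref{test}, $W_0$ is TN. Likewise, the last $\ell$ rows of $DV_0^{-1}D$ form $\tilde U$, and its last $r>\ell$ rows span the orthogonal complement of the first $N-r$ rows of $UD$. So $DV_0^{-1}D$ is TN, and $V_0$ is TN by (T2). We have
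\begin{equation}
f\psi=V_0\begin{pmatrix}f\phi\\ P\chi\end{pmatrix}. \label{mult}
\end{equation}

If $P(\zeta)^2=w$, then (\ref{mult}) shows that the column $(\psi(\zeta),P(\zeta)\psi(\zeta))$ is an eigenvector of
$$(V_0\oplus V_0)Z^\ell(W_0\oplus W_0)$$
with eigenvalue $f(\zeta)$. For generic $w$ these $2N$ eigenvectors are independent, since the entries of $(\psi,P\psi)$ have degrees $0,\ldots,2N-1$. As $f(y_1)\ne0$, the polynomial $G$ is cyclic.

By (\ref{mult}) again, a TN matrix maps the column $(\psi,P\psi,\ldots,P^r\psi)$ to $f\cdot(\psi,P\psi,\ldots,P^{r-1}\psi)$: apply $W_0$ blockwise, discard the first $\ell$ and the last $m$ entries, and apply $V_0$ blockwise. Given $v\in\R^{N+1}$, replace each polynomial $h$ in this relation by the number $e_0h(B)v$. The first column becomes
$$v_0,v_1,\ldots,v_{N-1},v_N,v_{N-1},\ldots,v_1,v_0,v_1,\ldots,$$
and the second becomes the corresponding sequence for $f(B)v$. By (T3),
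$$(r-1)\var f(B)v\le(r+1)\var v.$$
Let $r\to\infty$. Since $f(B)$ is nonsingular, (T3) shows that it is sign-regular. By (T6) and (T2), $e^{\tau B}f(B)$ is strictly sign-regular. Its eigenvector for $e^{\tau x_j}f(x_j)$ has $j$ sign changes, so this eigenvalue is $\lambda_j$ by (T1). \eop

The next step attaches a cyclic polynomial to an arbitrary $A\in\cS$. Let $\alpha:=0{:}m-1$. Whenever $A(\alpha)$ is nonsingular, put
$$S(A):=A-A(0{:}N,\alpha)\,A(\alpha)^{-1}A(\alpha,0{:}N).$$
Thus $A-S(A)$ is the only matrix of rank at most $m$ that agrees with $A$ in the first $m$ rows and the first $m$ columns. With $A':=JAJ$, define
$$\hat A(w):=\begin{pmatrix}A-S(A)&S(A)J\\ wS(A')J&A'-S(A')\end{pmatrix},\qquad F_A(\lambda,w):=\lambda^{-2}\det(\lambda I-\hat A(w)).$$
If $Av=\lambda_jv$, then $(v,Jv)$ is an eigenvector of $\hat A(1)$ with eigenvalue $\lambda_j$. Hence
\begin{equation}
F_A(\lambda_j,1)=0,\qquad j=0,\ldots,N. \label{zeros}
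\end{equation}

\begin{lemma}\label{lift}
If $A\in\cS$, then $\lambda^2F_A$ is cyclic.
\end{lemma}

\pf Let $C$ be any strictly sign-regular matrix of order $N+1$ whose minors of order at most $b$ are positive, where $1\le b\le N$. Define two families of rows.
\begin{itemize}
\item For $0\le j\le N-b$, let $p_j$ be the combination of rows $0{:}N-j$ of $C$ that has $1$ in position $j$ and zeros after it.
\item For $0\le i<b$, let $q_i$ be row $i$ of $C$ plus the combination of earlier rows that makes it vanish before position $i$.
\end{itemize}
These rows exist and are unique because no minor of $C$ vanishes. For the same reason, row $N-j$ enters $p_j$ with a nonzero coefficient. Let $W(C,b)$ have the rows $p_0,\ldots,p_{N-b},q_0,\ldots,q_{b-1}$. The $q_i$ form a TN matrix by (T4). For $r\ge b$, the last $r$ rows of $W(C,b)$ span the same space as the first $r$ rows of $C$. So $W(C,b)$ is nonsingular, and it is TN by Lemma~\ref{test}.

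By (\ref{signs}), this applies to $A$ and $A'$ with $b=m$. Write
$$W:=W(A,m)=\begin{pmatrix}p\\ q\end{pmatrix},\qquad W':=W(A',m)=\begin{pmatrix}p'\\ q'\end{pmatrix},$$
where $p$ and $p'$ have $\ell+1$ rows. It also applies, with $b=\ell+1$, to
$$C:=(-1)^mDJA^{-1}D=(-1)^\ell JDA^{-1}D.$$
Indeed, by (T1) and (T2), the minors of order $r\le\ell+1$ of $DA^{-1}D$ have the sign of $\lambda_N\cdots\lambda_{N-r+1}$. This sign is $(-1)^{r\ell-r(r-1)/2}$, and the factor $(-1)^\ell J$ cancels it. We claim that
\begin{equation}
D\begin{pmatrix}q\\ p'J\end{pmatrix}A^{-1}D=W(C,\ell+1). \label{dual}
\end{equation}

For $i<m$, row $i$ on the left is $(-1)^iq_iA^{-1}D$. It has $1$ in position $i$ and zeros after it. Since $q_i$ vanishes before position $i$, this row is a combination of rows $i{:}N$ of $A^{-1}D$, that is, of rows $0{:}N-i$ of $C$. For $j\le\ell$, row $m+j$ on the left is
$$(-1)^{m+j}p'_jJA^{-1}D=(-1)^jp'_jDC.$$
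This is row $j$ of $C$ plus a combination of earlier rows. It vanishes before position $j$, because $p'_jJ$ is a combination of rows $j{:}N$ of $A$. This proves (\ref{dual}).

By (\ref{dual}) and (T2), $A=V_1q+V_2p'J$ with $V=(V_1\ V_2)$ nonsingular and TN. The first $m$ columns of $p'J$ vanish, and the first $m$ rows of $A$ are combinations of the rows of $q$. Hence $V_1q=A-S(A)$ and $V_2p'=S(A)J$. Exchanging $A$ and $A'$ gives a nonsingular TN matrix $V'$ with $V'_1q'=A'-S(A')$ and $V'_2p=S(A')J$. Therefore
$$\hat A(w)=(V\oplus V')\begin{pmatrix}q&0\\ 0&p'\\ 0&q'\\ wp&0\end{pmatrix}=(V\oplus V')\,Z^{\ell+1}\,(W\oplus W').$$
The matrix $\hat A(0)$ is nonnegative and has the diagonal entry $A_{00}>0$, so it is not nilpotent. \eop

\begin{lemma}\label{harnack}
Let $F$ be a cyclic polynomial times a monomial. Then $R_F$ is continuously differentiable, and its gradient at the image under $\Log$ of a real zero of $F$ is an integer vector. Moreover,
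\begin{equation}
\mu_{R_F}(E)=\pi^{-2}|E\cap\cA_F| \label{ma}
\end{equation}
for all Borel sets $E$. For Borel sets $E$ in the interior of the Newton polygon, $\mu_{u_F}(E)\ge\pi^2|E|$, with equality if $(\nabla R_F)^{-1}(E)\subset\cA_F$.
\end{lemma}

\pf The monomial only shifts $\nabla R_F$ by an integer vector, so we omit it. By (T4), $XZ^kY=M_1\cdots M_r$, where $M_i=D_i+D_i'Z^{\pm1}$ with nonnegative diagonal matrices $D_i$, $D_i'$. Thus
$$F=\det\begin{pmatrix}\lambda I&-M_1&&\\ &I&\ddots&\\ &&\ddots&-M_{r-1}\\ -M_r&&&I\end{pmatrix}.$$

Suppose first that all diagonal entries of the $D_i$ and $D'_i$ are positive. The bipartite graph of this block matrix is a hexagonal lattice on a torus. Each $M_i$ gives a zigzag cycle, and the diagonal blocks give the edges joining consecutive cycles. The variables $\lambda$ and $w$ mark the edges that cross two generating loops. Each hexagon carries four minus signs, so up to the signs of $\lambda$ and $w$ this is a Kasteleyn matrix. Now (H2) and (H1) give (\ref{ma}).

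In general, approximate the $D_i$ and $D_i'$ by positive ones. By (M1), the inequality $\mu_{R_F}\le\pi^{-2}|\cdot|$ survives in the limit, and (H1) again gives (\ref{ma}).

By (H1), each torus $\Log^{-1}(s,t)$ contains at most two zeros of $F$. By Jensen's formula, the one-sided derivatives of $R_F$ in $s$ are the means, over $|w|=e^t$, of the numbers of zeros of $F(\cdot,w)$ in the open and in the closed disc of radius $e^s$. These means coincide. The same holds for $t$, so the convex function $R_F$ is continuously differentiable. If the torus contains a real zero, it contains no conjugate pair of nonreal zeros. The number being averaged is then constant on the open upper semicircle, and has the same value on the lower one. Its mean is an integer.

Finally, put $E':=(\nabla R_F)^{-1}(E)=\partial u_F(E)$. Then $\nabla R_F(E')=E$, so $|E|=\pi^{-2}|E'\cap\cA_F|$, whereas $\mu_{u_F}(E)=|E'|$. \eop

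Introduce the lattice points
$$\nu_j:=\bigl(2(N-j),\ \max(0,j-m)\bigr),\qquad j=0,\ldots,N,$$
and let $\Delta$ be the triangle with vertices $\nu_0$, $\nu_m$, $\nu_N$. Its boundary consists of the segments $[\nu_{j-1},\nu_j]$, with indices read modulo $N+1$. For given nodes, the amoeba of $G$ is the range of the map
$$L(\zeta):=(\log|f(\zeta)|,\ 2\log|P(\zeta)|),\qquad P(\zeta)\ne0.$$

\begin{lemma}\label{rational}
For any nodes, $G$ has Newton polygon $\Delta$. The function $u_G$ is affine on each segment $[\nu_{j-1},\nu_j]$, and $\mu_{u_G}=\pi^2|\cdot|$ inside $\Delta$. Moreover, $\nabla R_G(L(x_j))=\nu_j$, while $\nabla R_G(L(\zeta))\ne\nu_j$ for all nonreal $\zeta$.
\end{lemma}

\pf Let $\eta$ be one of the outer normals $(0,-1)$, $(-1,-2)$, $(\ell,2N)$ of $\Delta$, and let $h:=\max_{\nu\in\Delta}\eta\cdot\nu$. As $w\to0$, two roots of $P^2=w$ approach each $y_i$. For $i>m$ they satisfy $f(\zeta)\sim\pm\sqrt w/g(y_i)$. As $w\to\infty$, all roots satisfy $c^2\zeta^{2N}\sim w$, where $c$ is the leading coefficient of $P$. Hence, as $\tau\to\infty$, the polynomial $e^{-\tau h}G(e^{\tau\eta_1}\lambda,e^{\tau\eta_2}w)$ tends in the three cases to
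$$\lambda^{2\ell}\prod_{i\le m}(\lambda-f(y_i))^2,\qquad\prod_{i\le m}f(y_i)^2\prod_{i>m}\Bigl(\lambda^2-\frac{w}{g(y_i)^2}\Bigr),\qquad\prod_{c^2\zeta^{2N}=w}(\lambda-\zeta^\ell).$$
This identifies the Newton polygon. It also shows that $R_G(z+\tau\eta)-\tau h$, which is nonincreasing in $\tau$, tends to the Ronkin function $R_\eta(z)$ of the limit. Up to additive constants, the three functions $R_\eta(s,t)$ are
$$2\ell s+2\sum_{i\le m}\max(s,\log f(y_i)),\qquad\sum_{i>m}\max(2s,\,t-2\log|g(y_i)|),\qquad\max(2Ns,\,\ell t-2\ell\log c).$$
On the side with normal $\eta$, therefore, $u_G$ is the Legendre transform of $R_\eta$. Since
$$f(y_1)>\cdots>f(y_m)>0,\qquad0<|g(y_{m+1})|<\cdots<|g(y_N)|,$$
the slopes of $R_\eta$ are exactly the $\nu_j$ on that side. So $u_G$ is affine between consecutive $\nu_j$. On the line where the term containing $y_i$ has its crease, $\partial R_\eta=[\nu_{i-1},\nu_i]$.

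Put $y_0:=+\infty$, $y_{N+1}:=-\infty$ and $I_j:=(y_{j+1},y_j)$, so that $x_j\in I_j$. By Lemmas~\ref{band} and~\ref{harnack}, $\nabla R_G$ is constant on $L(I_j)$. As a real $\zeta$ tends to $y_i$, $1\le i\le N$, the point $L(\zeta)$ goes to infinity in the direction $\eta$, asymptotically to the crease just mentioned. As $\zeta\to\pm\infty$, it does so along the crease of the third function, where $\partial R_\eta=[\nu_N,\nu_0]$. By (M1), the value of $\nabla R_G$ on $L(I_j)$ lies in
$$[\nu_{j-1},\nu_j]\cap[\nu_j,\nu_{j+1}]=\{\nu_j\}.$$

For nonreal $\zeta$, the numbers $1/(\zeta-y_i)$ with $i\le m$ and those with $i>m$ lie in two disjoint sectors of an open half-plane. Their sums $g'/g$ and $f'/f$ are thus independent over $\R$. So $L$ is a local diffeomorphism at $\zeta$, and $L(\zeta)$ is an interior point of $\cA_G$. Consequently the boundary of $\cA_G$ lies in the curves $L(I_j)$, and on each component of its complement $\nabla R_G$ equals some $\nu_j$. Lemma~\ref{harnack} now gives $\mu_{u_G}=\pi^2|\cdot|$ inside $\Delta$.

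The set where $\nabla R_G=\nu_j$ is convex. It has interior points, because it contains the curve $L(I_j)$, whose ends have different asymptotes. By (\ref{ma}) it meets $\cA_G$ in a set of area zero. Hence it contains no interior point of $\cA_G$, which proves the last assertion. \eop

\begin{lemma}\label{slopes}
If $A\in\cS$, then $\nabla R_{F_A}(\log|\lambda_j|,0)=\nu_j$ for $j=0,\ldots,N$.
\end{lemma}

\pf Fix any nodes. We first show that $F_A$ is defined and equals $G$ for $A=f(B)$, using the notation of the proof of Lemma~\ref{band}. Here $A'=A$. The block $A(\alpha)=(\cL(f\psi_i\psi_j))_{i,j<m}$ is positive definite, since $f$ is positive at $y_1,\ldots,y_m$ and vanishes at the other $y_i$.

Divide with remainder: $f\psi_i=r_i+Ph_i$ for $i=0,\ldots,N$. Row $i$ of $A$ is then $e_0r_i(B)+e_0h_i(B)J$. The second term vanishes for $i<m$, and it is always supported on $m{:}N$ because $\deg h_i\le\ell$. The $r_i$ are multiples of $f$ of degree less than $N$, so they span a space of dimension at most $m$. Hence $A-S(A)$ has the rows $e_0r_i(B)$, and $S(A)J$ has the rows $e_0h_i(B)$.

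It follows that $(\psi_0,\ldots,\psi_N,P\psi_0,\ldots,P\psi_N)^T$, evaluated at a root $\zeta$ of $P^2=w$, is an eigenvector of $\hat A(w)$ with eigenvalue $f(\zeta)$. For generic $w$ this gives $2N$ independent eigenvectors with nonzero eigenvalues. Further, $r_0=h_N=f$ and $h_0=r_N=0$. So rows $N$ and $N+1$ of $\hat A(w)$ coincide, and its last row is $w$ times its first. The two remaining eigenvalues are therefore zero, and $F_{f(B)}=G$.

The set $\cS$ is connected. Indeed, if $A_1,A_2\in\cS$, then $A_2^2$ and $A_1A_2$ are totally positive. By (T4) and (T2), both $A_1$ and $A_2$ can be joined within $\cS$ to $A_1A_2^2$.

By (\ref{zeros}) and Lemmas~\ref{lift} and~\ref{harnack}, the gradient in the statement is an integer vector. By (M1) it depends continuously on $A$, so it is constant on $\cS$. Take $A=e^{\tau B}f(B)$ and let $\tau\to0$. By (M1) and Lemma~\ref{rational}, the constant is $\nabla R_G(L(x_j))=\nu_j$. \eop

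\noindent{\bf Proof of Theorem~\ref{main}.} {\em A necessary condition.} Call $s=(s_0,\ldots,s_N)$ {\em admissible\/} if there is a continuous convex function $u$ on $\Delta$ such that
$$\mu_u\ge\pi^2|\cdot|\ \hbox{ inside }\Delta,\qquad(s_j,0)\in\partial u(\nu_j),\quad j=0,\ldots,N.$$
For $A\in\cS$, the vector $(\log|\lambda_j|)$ is admissible. By Lemmas~\ref{harnack} and~\ref{slopes}, one can take for $u$ the restriction of $u_{F_A}$ to $\Delta$.

By (M2), the first requirement says that $\det\nabla^2u\ge\pi^2$ almost everywhere. Since $\sqrt{\det}$ is concave on positive semidefinite $2\times2$ matrices, the admissible vectors form a convex set. This set is also preserved by adding any nonincreasing sequence $(c_j)$. To see this, add to $u$ a convex function of the first coordinate whose derivative at $2(N-j)$ is $c_j$.

Now let $s$ be admissible and let the nodes be arbitrary. By Lemma~\ref{rational} and (M3), $u-u_G$ attains its maximum on the boundary of $\Delta$. It is convex on each segment $[\nu_{j-1},\nu_j]$, so the maximum is attained at some $\nu_j$. For this $j$ and all $\nu\in\Delta$,
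$$u_G(\nu)-u_G(\nu_j)\ge u(\nu)-u(\nu_j)\ge(s_j,0)\cdot(\nu-\nu_j).$$
Thus $\nabla R_G(s_j,0)=\nu_j$. The last assertion of Lemma~\ref{rational} yields the following obstruction:
\begin{equation}
\hbox{if $(s_j,0)=L(\zeta_j)$ with $\zeta_j$ nonreal for every $j$, then $s$ is not admissible.} \label{obstruction}
\end{equation}

Call $(s_{j-1}-s_j)_{j=1}^N$ the {\em gap vector\/} of $s$. The gap vector of a spectrum is that of $(\log|\lambda_j|)$. Let $\cO\subset\R^N$ be the interior of the set of gap vectors of admissible $s$. It is open, convex, and preserved by adding nonnegative vectors. It contains the gap vectors of all spectra from $\cS$, since a small change of the eigenvalues, with the eigenvectors fixed, keeps a matrix in $\cS$.

For nodes with gap vector $d\in Q:=(0,\infty)^N$, put
$$\rho_j(d):=\log\left|\frac{f(x_{j-1})}{f(x_j)}\right|=\log\left|\frac{g(x_j)}{g(x_{j-1})}\right|,\qquad\Psi(d):=d+\rho(d).$$
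The map $\rho$ is continuous and homogeneous of degree $0$. By Lemma~\ref{band}, $\Psi(d)$ is the gap vector of the spectrum of $e^Bf(B)$. Hence $\Psi(Q)\subset\cO$. Also $\rho\ge0$, because $\tau d+\rho(d)>0$ for all $\tau>0$.

Since $P$ is an open map, there are points $\zeta_j$ arbitrarily near $x_j$ at which $P$ is nonreal and of modulus $1$. So (\ref{obstruction}) gives
\begin{equation}
\rho(d)\notin\cO\qquad\hbox{for all }d\in Q. \label{outside}
\end{equation}

{\em Sufficiency.} We show that $\Psi:Q\to\cO$ is proper and has degree $1$.

First, if $\rho$ is bounded along a sequence $d^{(i)}$, then the vectors $d^{(i)}/\|d^{(i)}\|$ stay in a compact subset of $Q$. To prove this, normalize the nodes by $x_0=1$, $x_N=-1$, and let $\tilde g$ be the monic multiple of $g$. Pass to a subsequence along which all $x_j$ and $y_j$ converge. Since $\rho$ is bounded, each of the limits of $f$ and $\tilde g$ vanishes either at all limiting nodes or at none. If $f(1)=0$ in the limit, then $y_1=\cdots=y_{m+1}=1$. But then $\tilde g=(x-1)^m$ vanishes at $x_0$ and not at $x_N$, which is impossible. The case $\tilde g(-1)=0$ is excluded in the same way. So no limiting $y_j$ is a node, and by interlacing the limiting nodes are distinct.

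Suppose now that $\Psi(d^{(i)})\to\gamma\in\cO$. Both $d^{(i)}$ and $\rho(d^{(i)})$ are nonnegative, hence bounded. Along a subsequence, $d^{(i)}/\|d^{(i)}\|\to d\in Q$ and $\|d^{(i)}\|\to\tau\ge0$. Then $\gamma=\tau d+\rho(d)$, and (\ref{outside}) forces $\tau>0$. Thus $\Psi$ is proper. As $\cO$ is connected, the Brouwer degree of $\Psi$ is the same over all points of $\cO$.

To compute it, take $T>2N\log(N+2)$ so large that $(T,\ldots,T)\in\cO$, and consider the equation
\begin{equation}
d+\theta\rho(d)=(T,\ldots,T),\qquad0\le\theta\le1. \label{homotopy}
\end{equation}
Any solution has all $d_i\le T$. With $\omega(x):=\prod_i(x-x_i)$, Lagrange's formula reads
\begin{equation}
\frac{P(x)}{\omega(x)}=\sum_{i=0}^N\frac1{|\omega'(x_i)|\,(x-x_i)}. \label{lagrange}
\end{equation}
Choose $j$ to minimize $|\omega'(x_j)|$. Let $d_k$, with $k\in\{j,j+1\}$, be the distance from $x_j$ to the nearest other node. If $P(y)=0$, then (\ref{lagrange}) gives $|y-x_i|\le N|y-x_j|$ for some $i\ne j$. Therefore $|y-x_j|\ge d_k/(N+1)$. Using the expression for $\rho_k$ that has $x_j$ in the denominator, we obtain $\rho_k\le N\log(N+2)$. Hence $d_k\ge T/2$, and
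$$|\omega'(x_i)|\ge|\omega'(x_j)|\ge(T/2)^N\qquad\hbox{for every }i.$$
No two nodes are more than $NT$ apart, so all $d_i\ge(T/2)^N/(NT)^{N-1}$. The solutions of (\ref{homotopy}) thus lie in one compact subset of $Q$. By homotopy invariance, $\Psi$ has the degree of the identity. In particular, $\Psi(Q)=\cO$.

Finally, (c) says that the gap vector $\gamma$ of $\Lambda$ exceeds some $\rho(d)$ in every coordinate. This holds on $\Psi(Q)$. Conversely, it implies $\gamma\ge\Psi(\tau d)$ for small $\tau>0$, hence $\gamma\in\cO$. So each of (a), (b), (c) describes a set of gap vectors that contains $\Psi(Q)$ and is contained in $\cO$. All three sets equal the open convex set $\cO$. \eop

The Chebyshev nodes give the sharp lower bound announced in the introduction.

\begin{corol}\label{bound}
If the spectrum of a strictly sign-regular matrix of order $N+1$ has exactly one break, at $m$, then
$$\left|\frac{\lambda_0}{\lambda_N}\right|>\kappa_{N,m}:=\prod_{i=1}^m\cot^2\frac{(2i-1)\pi}{4N}.$$
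The constant is best possible. It is also the least value of $\|A\|_2\|A^{-1}\|_2$ over all nonsingular sign-regular matrices $A$ of that signature.
\end{corol}

\pf Since $\kappa_{N,m}=\kappa_{N,\ell}$, we may assume (\ref{signs}). Take $x_j=\cos(j\pi/N)$. Then $P$ is the Chebyshev polynomial, $y_i=\cos\frac{(2i-1)\pi}{2N}$, and
$$\left|\frac{f(1)}{f(-1)}\right|=\left|\frac{g(-1)}{g(1)}\right|=\prod_{i=1}^m\frac{1+y_i}{1-y_i}=\kappa_{N,m}.$$
Suppose that $|\lambda_0/\lambda_N|\le\kappa_{N,m}$ for a matrix in $\cS$. After a small perturbation and a scaling, all $|\lambda_j|$ lie strictly between $|f(-1)|$ and $f(1)$, and differ from all $|f(x_i)|$. The curve
$$\zeta=\cos(a+\mathrm{i}b),\qquad\sinh Nb=|\sin Na|,\qquad0\le a\le\pi,$$
joins $1$ to $-1$, satisfies $|P(\zeta)|=1$, and is real only at the nodes. It therefore contains nonreal points $\zeta_j$ with $|f(\zeta_j)|=|\lambda_j|$. This contradicts (\ref{obstruction}).

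The matrices $e^{\tau B}f(B)$, $\tau\to0$, show that the constant is sharp. A nonsingular sign-regular $A$ of the given signature is the limit of $e^{\tau B}A\in\cS$, so $\|A\|_2\|A^{-1}\|_2\ge\kappa_{N,m}$. Equality holds for the symmetric band matrix $f(B)$. \eop

In particular, $\kappa_{N,1}\sim16N^2/\pi^2$. For $m=\lfloor N/2\rfloor$, a Riemann sum gives
$$\kappa_{N,m}^{1/N}\to\exp\Bigl(\frac4\pi\int_0^{\pi/4}\log\cot\theta\,d\theta\Bigr)=3.2099\ldots.$$

When the break is next to an end, the nodes can be eliminated.

\begin{corol}\label{end}
Let $\lambda_0>\cdots>\lambda_{N-1}>-\lambda_N>0$. These numbers are the spectrum of a matrix with positive proper minors and negative determinant if and only if
$$\Phi:=\sum_{j<N}\frac{|\lambda_N|}{\lambda_j}\prod_{i<N,\ i\ne j}\frac{\lambda_i+|\lambda_N|}{|\lambda_i-\lambda_j|}<1.$$
The same inequality is necessary and sufficient for their reciprocals to be the spectrum of a matrix with all minors negative.
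\end{corol}

\pf Here $m=N-1$. As a function of $|\lambda_N|$, the sum $\Phi$ increases from $0$ to $\infty$. Let it equal $1$ at $|\lambda_N|=\xi$. For the nodes $\lambda_0,\ldots,\lambda_{N-1},-\xi$, formula (\ref{lagrange}) gives $P(0)=0$, so $f(x)=x$. The gap vector $\gamma$ of $\Lambda$ thus differs from the corresponding $\rho(d)$ at most in its last coordinate.

If $\Phi\ge1$, then $\gamma\le\rho(d)$, and $\gamma\notin\cO$ by (\ref{outside}). If $\Phi<1$, then $\gamma\ge\rho(d)$, so $\gamma$ lies in the closure of $\cO$. The condition $\Phi<1$ is open and $\cO$ is open and convex, so in fact $\gamma\in\cO$. The last assertion follows from (T2). \eop

For $N=2$ the criterion reduces to $(1+\lambda_1/\lambda_0)(1+|\lambda_2|/\lambda_1)<2$.

A deflation step familiar from the theory of totally positive matrices carries the restrictions over to arbitrary signatures.

\begin{corol}\label{segments}
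Every segment $\lambda_a,\ldots,\lambda_b$ of the spectrum of a strictly sign-regular matrix is again such a spectrum. Thus Theorem~\ref{main} and Corollary~\ref{bound} constrain every segment with exactly one break. The constant and the alternating patterns are the only ones for which (\ref{order}) guarantees realizability.
\end{corol}

\pf After a change of sign and a positive diagonal similarity, $A$ has positive entries and all row sums equal to $\lambda_0$. Let $\Sigma$ be the lower triangular matrix of ones, which is TN. Then $A\Sigma$ is strictly sign-regular, and every entry of its column $0$ is $\lambda_0$. So $A_1:=(\Sigma^{-1}A\Sigma)(1{:}N)$, indexed by $1{:}N$, has eigenvalues $\lambda_1,\ldots,\lambda_N$. Subtracting consecutive rows gives
$$\lambda_0\det A_1(i{:}j,\beta)=\det\,(A\Sigma)(i-1{:}j,\ \{0\}\cup\beta).$$
The minors of $A_1$ of a given order in consecutive rows therefore have one strict sign. By Fekete's criterion~\cite{An}, this makes $A_1$ strictly sign-regular. The same step applied to $DA^{-1}D$ deletes $\lambda_N$, and repetition proves the first claim.

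In particular, $|\lambda_{m-1}/\lambda_{m+1}|>\kappa_{2,1}=3+2\sqrt2$ at every break. If there is no break, then one of $\pm e^B$, $\pm Je^B$, with nodes $x_j=\log|\lambda_j|$, realizes $\Lambda$. \eop

\end{document}
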